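# Sharp worst-case bias of the area under prevalence-weighted Kaplan–Meier curves: a logarithmic law in the number of cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

When survival and censoring both depend on baseline covariates, a standard remedy is to form cohorts and average their Kaplan–Meier curves by prevalence. We determine how many cohorts this requires in the worst case. Suppose that death and censoring are independent given the covariates, and that their hazards, as functions of time, lie in Sobolev balls of integer orders $\alpha,\beta\ge0$. Let $d$ cohorts be chosen optimally, with randomization allowed and with full knowledge of the population. Then the worst-case asymptotic bias of the area under the curve has exact order $(\log d)^{-(1+\alpha+\beta)}$. For $\alpha,\beta\ge1$ we find the exact constant. Thus Cochran's rule, that a few strata remove most of the bias, has no general analogue under right censoring. We also prove a finite-sample version. It covers all averages of weighted Kaplan–Meier curves whose weights are nonnegative, constant in time and chosen without the sample's outcomes. Their best worst-case error has exact order $(\log n)^{-(1+\alpha+\beta)}$, although time-varying weights attain $n^{-1/2}$ when the censoring model is known.

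## 1. Introduction

A survival study rarely observes every lifetime to its end, so the people who remain under observation must stand in for those who left. If frail patients leave early, then those who remain are too healthy, and the product-limit estimator of Kaplan and Meier [1] overstates survival.

A simple repair is to divide the population into cohorts of similar people, estimate a curve in each, and average the curves by prevalence [2,3]. Heuser, Huynh and Chang [4] studied the area between two such averages, which had been used to select medical conditions for expedited disability decisions. Their theory treats a fixed number of cohorts, as does recent work on standardized restricted means [5]. For continuous covariates they suggest binning. A bin is never homogeneous, however, and the original bias returns within it. One would like to know how many cohorts are needed to make this bias small.

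For confounding at a single time, the answer is classical. Cochran [6] found that five strata remove about 90% of the bias due to one covariate. Rosenbaum and Rubin [7] extended this to any number of covariates by stratifying on the propensity score. For censored data, Zeng [8] obtained a reduction to two risk scores, provided that one of two working models is correct. Other methods replace cohorts by kernels, nearest neighbors or trees [9–11]. Cui et al. [12] observed that the hazard estimated in a tree node is contaminated by the censoring distribution. These results leave open whether a good enough choice of cohorts or neighbors always solves the problem.

We show that it does not. Even if the cohorts are designed by someone who knows every individual's hazards, the worst-case bias decreases only as a power of $\log d$. We determine the power and, for hazards with at least one derivative, the constant. We then construct a population in which every weighted Kaplan–Meier area is biased upward at once, so that neither matching nor averaging helps.

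Several ingredients have precedents. Ying [13] emphasized that bias under continuous-time censoring is an integral of one error against another. Tan, Agarwal and Yu [14] used rate–distortion theory to obtain lower bounds for regression trees. Logarithmic rates also arise for the covariance lost by conditioning on a finite partition [15] and in functional quantization [16], and our constant uses the known entropy of ellipsoids [17]. Those works approximate a function, a matrix or a set. Here the target is a single number, and errors from different cohorts and times can cancel. Our lower bounds must exclude all such cancellation.

## 2. Statistical method

Choose the unit of time so that follow-up is $[0,1]$. Each individual has a baseline covariate $U$, taking values in an arbitrary measurable space. Given $U$, the times of death and censoring are independent, with hazards $\lambda_{U,t}$ and $\gamma_{U,t}$. Write $\Lambda_U,\Gamma_U$ for the cumulative hazards, and put $S_U=e^{-\Lambda_U}$ and $G_U=e^{-\Gamma_U}$. The population survival curve and its area are
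$$
\theta_t=\mathbb E S_{U,t},\qquad \mu=\int_0^1\theta_t\,dt .
$$

Let $H^m$ be the Sobolev space with norm $\|f\|_m^2=\sum_{i=0}^m\int_0^1(f^{(i)})^2$. Fix integers $\alpha,\beta\ge0$, radii $L,M>0$ and an integrable background hazard $\lambda_0\ge0$. Let $\mathcal P$ be the class of populations in which
$$
\lambda_U=\lambda_0+y_U,\qquad y_U\ge0,\quad\gamma_U\ge0,\qquad \|y_U\|_\alpha\le L,\quad\|\gamma_U\|_\beta\le M. \tag{2.1}
$$
In these populations $G_{U,t}\ge e^{-M}$, so no group is lost entirely to censoring. Put
$$
s=1+\alpha+\beta,\qquad \Lambda_{0,t}=\int_0^t\lambda_0,\qquad \phi_t=\int_t^1e^{-\Lambda_{0,u}}\,du .
$$
Throughout, $c$ and $C$ denote positive constants depending only on $\alpha,\beta,L,M,\lambda_0$. Logarithms are natural.

A *rule with $d$ cohorts* assigns a label $z\in\{1,\dots,d\}$ to each individual, as a function of $U$ and possibly of an independent random number. Empty cohorts are allowed. Let $q_z$ be the prevalence of cohort $z$. From $n$ independent individuals, form the sample prevalences $\hat q_z$, the cohort product-limit curves $\hat S_z$, and
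$$
\hat\mu=\sum_{z=1}^d\hat q_z\int_0^1\hat S_{z,t}\,dt. \tag{2.2}
$$
As in [4], a product-limit curve stays constant once its risk set is empty.

As $n\to\infty$, the curve $\hat S_z$ converges to
$$
S^*_{z,t}=\exp\left(-\int_0^t\frac{\mathbb E[\lambda_{U,u}S_{U,u}G_{U,u}\mid z]}{\mathbb E[S_{U,u}G_{U,u}\mid z]}\,du\right). \tag{2.3}
$$
The asymptotic bias of the rule, and the bias that $d$ cohorts cannot avoid, are
$$
\operatorname{Bias}=\sum_zq_z\int_0^1S^*_{z,t}\,dt-\mu,
\qquad
\mathcal B_d=\sup_{P\in\mathcal P}\ \inf_{\text{rules with }d\text{ cohorts}}|\operatorname{Bias}| .
$$
The infimum is taken after the population is given, so the rule may use complete knowledge of it.

**Theorem 1.** *Let $\mathcal P$ be the class (2.1).*

*(a) For all $d\ge2$,*
$$c(\log d)^{-s}\le\mathcal B_d\le C(\log d)^{-s}.$$
*The upper bound is attained by a nonrandom rule depending only on $(y_U,\gamma_U)$.*

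*(b) If $\alpha,\beta\ge1$, then*
$$
\lim_{d\to\infty}(\log d)^s\,\mathcal B_d=K,\qquad K=LM\left(\frac{s}{2\pi}\int_0^1\phi_t^{1/s}\,dt\right)^{s}. \tag{2.4}
$$

*(c) There is a single population in $\mathcal P$ in which, for every $d\ge16$, every rule with $d$ cohorts has*
$$\operatorname{Bias}\ge c(\log d)^{-s}(\log\log d)^{-2(s+1)}.$$

Guaranteeing a small bias $\varepsilon$ therefore takes a number of cohorts that is exponential in $\varepsilon^{-1/s}$. This has a consequence for the statistic of [4], which for two samples of size $n$ is $\hat\Theta=\sqrt{n/2}\,(\hat\mu^{(1)}-\hat\mu^{(2)})$.

**Corollary 2.** *There are two populations in $\mathcal P$, with the same joint law of covariate and lifetime, such that $\hat\Theta\to+\infty$ in probability for every $\varepsilon>0$ and every sequence of rules with at most $n^{1-\varepsilon}$ cohorts.*

One might try to escape by using very small cohorts, overlapping cohorts, or cohorts adapted to the sampled covariates. To cover these possibilities, let $w=(w_1,\dots,w_n)$ be a probability vector and define
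$$
\hat S^w_t=\prod_{u\le t}\left(1-\frac{\sum_iw_i1\{i\text{ is observed to die at }u\}}{\sum_iw_i1\{i\text{ is at risk at }u\}}\right),
$$
where a factor is one if its denominator vanishes. A *static estimator* is a finite convex combination
$$
\tilde\mu=\sum_m\pi_m\int_0^1\hat S_t^{w^{(m)}}dt
$$
in which the list $(\pi_m,w^{(m)})_m$ is conditionally independent of the sample's death and censoring times given $U_1,\dots,U_n$. The list may depend on all the sampled covariates, on independent training data, and on the population itself.

Static estimators include (2.2) for any $d$. They also include product-limit estimators based on covariate matching, nonnegative kernels, nearest neighbors or baseline balancing weights, and forests of product-limit curves whose trees are grown on a separate sample.

**Theorem 3.** *Let $\mathcal P$ be the class (2.1) with $\lambda_0=0$. For every $n\ge2$ there is a population in $\mathcal P$ such that, with probability at least $1-1/n$,*
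$$
\mathbb E\left[\int_0^1\hat S^w_t\,dt\ \Big|\ U_1,\dots,U_n\right]\ge\mu+c(\log n)^{-s}\quad\text{for all }w\text{ simultaneously}. \tag{2.5}
$$
*Moreover,*
$$
c(\log n)^{-s}\le\sup_{P\in\mathcal P}\ \inf_{\tilde\mu\text{ static}}\mathbb E|\tilde\mu-\mu|\le C(\log n)^{-s}, \tag{2.6}
$$
*and the upper bound is attained by an estimator of the form (2.2).*

The proofs are in Appendix A.

## 3. Numerical investigation

The figures in this section are evaluations of closed formulas. No simulation is involved.

### 3.1 The constant

With no background hazard, $\phi_t=1-t$, and (2.4) becomes
$$
K=LM\left(\frac{s^2}{2\pi(s+1)}\right)^s .
$$
For $\alpha=\beta=1$ this gives $\mathcal B_d\sim0.046\,LM/(\log d)^3$. Asymptotically, multiplying the number of cohorts by a fixed factor gains nothing. Halving the bias requires raising $d$ to the power $2^{1/s}$.

### 3.2 Cochran's calculation under censoring

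Divide follow-up into $k$ periods. In each period, every individual passes through one episode. The episode consists of a probability $r$ of being censored, followed by a probability $p$ of dying. It occurs either early or late in the period, and the covariate consists of $k$ independent fair bits recording these timings. Everyone survives all $k$ periods with the same probability $(1-p)^k$.

Suppose that a fraction $f_j$ of a cohort is early in period $j$. When the early members face death, they have already been thinned by censoring and the late members have not. The observed death probability is therefore $pf_j(1-r)/(1-rf_j)$ instead of $pf_j$. When the late members face death, both groups have been thinned equally, and no error occurs. At the end of follow-up, the limit (2.3) exceeds the truth by the factor
$$
\prod_{j=1}^k\left(1+\frac{pr\,f_j(1-f_j)}{(1-pf_j)(1-rf_j)}\right).
$$
To leading order as $p,r\to0$, the bias is proportional to the average of $\sum_jf_j(1-f_j)$ over cohorts. By inequality (A.9) below, $d$ cohorts remove at most the fraction $2\log d/k$ of this quantity.

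| Periods $k$ | Share removed by five cohorts, at most | Cohorts needed to remove 90%, at least |
|---|---|---|
| 12 | 27% | 222 |
| 24 | 14% | $4.9\times10^4$ |
| 52 | 6.2% | $1.4\times10^{10}$ |

The unadjusted relative bias is about $kpr/4$. For $p=r=1/k$ it is about 2%, 1% and 0.5% in the three rows. The bias is therefore modest, but stratification hardly reduces it, and in a large administrative sample it can exceed the standard error.

## 4. Discussion and Conclusion

We have found the worst-case accuracy of prevalence weighting under covariate-dependent censoring. The contrast with propensity score stratification has a simple source. The probability of remaining uncensored is a whole curve, and each of its oscillations can combine with an oscillation of the death hazard to produce bias. A cohort label carries at most $\log d$ units of information, so it resolves only about $\log d$ of these oscillations.

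These are worst-case results, and structured populations behave better. By Lemma 4 below, equal-width bins give bias $O(1/d)$ when the censoring hazards are proportional. They give bias $O(1/d^2)$ when both hazards are Lipschitz, as maps into $L^2$, in one bounded real covariate. Theorem 1 shows that smoothness in time cannot replace such structure.

The obstruction disappears when weights may change over time. If $X_i$ is the observed time of individual $i$ and $G$ is known, then
$$
\frac1n\sum_i\int_0^{X_i\wedge1}\frac{dt}{G_{U_i,t}}
$$
is unbiased for $\mu$, with standard deviation at most $e^M/\sqrt n$. This is inverse probability of censoring weighting [18], and it uses less knowledge than Theorem 3 allows.

Cohorts also become effective if they are formed repeatedly, in the spirit of [2,3]. Suppose $\beta\ge1$ and divide follow-up into $m$ equal periods. At the start of each period, bin individuals by their current censoring hazard into $d$ bins of equal width. Estimate each individual's censoring curve by chaining the product-limit factors of the successive cohorts, and use it in place of $G$ above. A ball in $H^1$ is uniformly bounded and uniformly $\tfrac12$-Hölder. The limiting chained hazard is therefore within $C(d^{-1}+m^{-1/2})$ of the individual's own, and the asymptotic bias obeys a bound of the same order.

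Our results have limits. We have not determined the constant when $\alpha=0$ or $\beta=0$, where nonnegativity of the hazards obstructs our extremal construction. The upper bound in (2.4) may use a randomized rule. Theorem 3 does not cover negative weights, weights fitted to the same outcomes, or other conventions for an empty risk set.

## Appendix A. Proof of the main theorems

*Overview.* We first express the bias of a cohort as a covariance between cumulative censoring hazard and death hazard. For a nearly homogeneous cohort, this covariance is governed by a bilinear form with singular values of order $i^{-s}$. Covering and volume bounds for the associated ellipsoid give Theorem 1(b). The other lower bounds use the populations of §3.2, in which the sign of the bias can be determined exactly.

### A.1 Preliminaries and Notation

We write $\|\cdot\|$ for the $L^2[0,1]$ norm and $|\cdot|$ for the Euclidean norm. For a nonnegative sequence $\kappa$, put $|\xi|_\kappa^2=\sum_i\kappa_i\xi_i^2$. Throughout $\mathcal P$ we have $S_{U,t},G_{U,t}\ge c$. We use three standard facts.

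**(F1)** For integers $m\ge0$ and $D\ge1$, the unit ball of $H^m$ can be partitioned into at most $D$ Borel sets of $L^2$ diameter at most $C_m(\log2D)^{-m}$ [19]. The case $m=0$ is trivial.

**(F2)** A ball of radius $R\ge1$ in $\mathbb R^m$ can be covered by at most $C_0m^{5/2}R^m$ unit balls, where $C_0$ is absolute [20].

**(F3)** There are at least $e^{m/8}$ words in $\{0,1\}^m$ at mutual Hamming distance at least $m/4$. This is the Gilbert–Varshamov bound, obtained by greedy selection and Hoeffding's inequality.

### A.2 Covariance framework

Let $\nu$ be the law of $U$ within a cohort. Define $S^*$ by (2.3), and put
$$
\bar S=\mathbb E_\nu S_U,\qquad\Delta(\nu)=\int_0^1(S^*_t-\bar S_t)\,dt .
$$
Then $\operatorname{Bias}=\sum_zq_z\Delta(\nu_z)$. We drop the subscript $U$ and use a prime for an independent copy drawn from $\nu$. Define
$$
v(\nu)=\mathbb E_\nu\big[\|\Gamma-\Gamma'\|\,\|\lambda-\lambda'\|\big],
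\qquad
Q_\psi(x,y)=\int_0^1\psi_t\Big(\int_0^tx\Big)y_t\,dt .
$$

**Lemma 4.** *With $H=\mathbb E_\nu[SG]$,*
$$
\rho_t:=\log\frac{S_t^*}{\bar S_t}=-\frac12\,\mathbb E_\nu\int_0^t\frac{SS'}{\bar SH}(G-G')(\lambda-\lambda')\,du. \tag{A.1}
$$
*In particular, $|\Delta(\nu)|\le Cv(\nu)$.*

*Suppose further that, $\nu$-almost surely, $\Lambda$ and $\Gamma$ are uniformly within $\eta\le1$ of fixed functions $\Lambda^\circ$ and $\Gamma^\circ$. Let $\psi$ be uniformly within $\eta$ of $\phi^\circ_t=\int_t^1e^{-\Lambda^\circ}$. Then*
$$
\Big|\Delta(\nu)-\tfrac12\mathbb E_\nu Q_\psi(\gamma-\gamma',y-y')\Big|\le C\eta\,v(\nu). \tag{A.2}
$$

*Proof.* The derivative of $\rho$ is $\mathbb E_\nu[\lambda S]/\bar S-\mathbb E_\nu[\lambda SG]/H$. Expanding the product gives
$$
\mathbb E_\nu[SS'(G-G')(\lambda-\lambda')]=2\big(\bar S\,\mathbb E_\nu[\lambda SG]-H\,\mathbb E_\nu[\lambda S]\big),
$$
which proves (A.1). Since $|G-G'|\le|\Gamma-\Gamma'|$, the Cauchy–Schwarz inequality gives $|\rho_t|\le Cv\le C$. As $\Delta=\int\bar S(e^\rho-1)$, we obtain $|\Delta|\le Cv$.

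Under the further hypothesis, the mean value theorem gives
$$
-\frac{SS'}{\bar SH}(G-G')=(1+O(\eta))(\Gamma-\Gamma').
$$
Hence $\rho_t=\frac12\mathbb E_\nu\int_0^t(\Gamma-\Gamma')(y-y')+O(\eta v)$. Also $v\le4L\eta$, so $e^\rho-1=\rho+O(\eta v)$. Finally, $\bar S=e^{-\Lambda^\circ}(1+O(\eta))$. Integrating in $t$ and applying Fubini's theorem proves (A.2) for $\psi=\phi^\circ$. Replacing $\phi^\circ$ by $\psi$ costs at most $\eta v$. ∎

The functions $\Gamma$ lie in a fixed ball of $H^{\beta+1}$. For $D\ge2$, apply (F1) to $\Gamma$ and to $y$, with $\lfloor\sqrt D\rfloor$ sets each. This partitions the admissible pairs $(y,\gamma)$ into at most $D$ cells such that
$$
v(\nu)\le C(\log D)^{-s}\quad\text{whenever }\nu\text{ is carried by one cell}. \tag{A.3}
$$
With Lemma 4, this proves the upper bound in Theorem 1(a).

**Lemma 5.** *For every population in $\mathcal P$ and every rule with $d$ cohorts,*
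$$\mathbb E|\hat\mu-\mu-\operatorname{Bias}|\le C\sqrt{d/n}.$$

*Proof.* Condition on the labels, and consider a cohort with $n_z\ge1$ members. In the filtration that ignores the covariates, its deaths have the hazard appearing in (2.3). Let $Y_t$ be the number at risk, and let $\zeta$ be the time at which the risk set empties.

By the product-limit martingale identity [21], $\hat S_{z,t}/S^*_{z,t\wedge\zeta}-1$ has second moment at most
$$
C\,\mathbb E\int_0^1\frac{1\{Y_t>0\}}{Y_t}\,d(-\log S^*_{z,t})\le\frac C{n_z}.
$$
Here we used that $S_z^*\ge c$ and that $Y_t$ is binomial with success probability at least $c$. Also $\mathbb P(\zeta<1)\le e^{-cn_z}$. Thus $\mathbb E|\hat S_{z,t}-S^*_{z,t}|\le Cn_z^{-1/2}$.

The total contribution of these errors is at most $C\sum_z\sqrt{n_z}/n\le C\sqrt{d/n}$. The remaining quantity, $\sum_z\hat q_z\int S_z^*$, is an average of $n$ independent variables in $[0,1]$ with mean $\mu+\operatorname{Bias}$. ∎

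### A.3 The sharp constant

Divide $[0,1]$ into $J\ge2$ equal intervals $I_j$. Let $\psi\ge0$ be a nonzero step function with value $\psi_j$ on $I_j$, and put
$$A_\psi=\frac1\pi\int_0^1\psi^{1/s}.$$
Define $A_\phi$ in the same way, so that $K=LM(sA_\phi/2)^s$.

On each $I_j$ with $\psi_j>0$, take the normalized sines and cosines of frequencies $\omega=2\pi mJ$, $m\ge1$, extended by zero. Give each of these orthonormal functions the weight $\kappa=\psi_j\omega^{-s}$. List them as $e_1,e_2,\dots$, with frequencies $\omega_i$ and weights $\kappa_1\ge\kappa_2\ge\cdots$. The number of weights exceeding $u$ is $A_\psi u^{-1/s}+O(J)$. Therefore
$$
\kappa_i\sim(A_\psi/i)^s. \tag{A.4}
$$

**Lemma 6.** *The form $Q_\psi$ on $H^\beta\times H^\alpha$ is compact, and its singular values satisfy $\limsup_i i^s\sigma_i\le A_\psi^s$.*

*Proof.* Put $X=\int_0^\cdot x$. Require that $X,\dots,X^{(\beta)}$ and $y,\dots,y^{(\alpha-1)}$ vanish at the endpoints of every $I_j$, and that $\int_{I_j}X=0$. These conditions define closed subspaces of finite codimension in $H^\beta$ and $H^\alpha$.

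On these subspaces, put $\xi_i=\omega_i^{1+\beta}\langle X,e_i\rangle$ and $\zeta_i=\omega_i^\alpha\langle y,e_i\rangle$, with inner products in $L^2$. Parseval's identity and integration by parts give
$$
Q_\psi(x,y)=\sum_i\kappa_i\xi_i\zeta_i,\qquad|\xi|\le\|x\|_\beta,\qquad|\zeta|\le\|y\|_\alpha .
$$
Hence the operator representing $Q_\psi$ is the diagonal operator $(\kappa_i)$, composed with two contractions, plus an operator of some finite rank $i_0$. It follows that $\sigma_{i+i_0}\le\kappa_i$, and (A.4) completes the proof. ∎

The next lemma is a form of the known entropy bound for ellipsoids (cf. [17]). We include a proof.

**Lemma 7.** *Suppose $\sigma_i\ge0$ and $\limsup_i i^s\sigma_i\le A^s$, where $A>0$. As $R\to\infty$, the unit ball of $\ell^2$ can be covered by at most $e^R$ balls for $|\cdot|_\sigma$ whose squared radius is $(1+o(1))(sA/2R)^s$.*

*Proof.* Fix $\eta\in(0,1)$ and let $\epsilon\to0$. Group the indices with $\sqrt{\sigma_i}>\epsilon$ into the blocks
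$$
E_l=\{i:\ \epsilon e^{(l-1)\eta}<\sqrt{\sigma_i}\le\epsilon e^{l\eta}\},\qquad1\le l\le m=O(\log(1/\epsilon)).
$$
These blocks contain $O(\epsilon^{-2/s})$ indices in all.

Given $|\xi|\le1$, round each $\sum_{i\in E_l}\xi_i^2$ up to a multiple $r_l^2$ of $\eta/m$. There are at most $(2+m/\eta)^m$ possible lists $(r_l)$. For each list and each nonempty block, use (F2) to cover the ball of radius $r_l$ in $\mathbb R^{E_l}$ by Euclidean balls of radius $r_le^{-l\eta}$. Approximate the coordinates outside the blocks by zero. The squared error in $|\cdot|_\sigma$ is at most
$$
\epsilon^2\sum_lr_l^2+\epsilon^2\sum_{i\notin\bigcup E_l}\xi_i^2\le(1+\eta)\epsilon^2 .
$$
The logarithm of the number of centers is at most
$$
\sum_{i:\sqrt{\sigma_i}>\epsilon}\Big(\log\frac{\sqrt{\sigma_i}}\epsilon+\eta\Big)+O(\log^2(1/\epsilon))
\le(1+o(1))\Big(\frac s2+\eta\Big)A\epsilon^{-2/s},
$$
where we used $\sum_{i\le x}\log(x/i)\le x$. Solving for $\epsilon$ and letting $\eta\to0$ proves the lemma. ∎

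*Proof of Theorem 1(b): upper bound.* Fix $\delta\in(0,1/2)$ and $J\ge2$, and put $\eta=1/J$. We intersect three partitions of the admissible pairs $(y,\gamma)$.

First, by the Arzelà–Ascoli theorem, there is a finite partition in whose cells $\Lambda$ and $\Gamma$ vary uniformly by at most $\eta$. It does not depend on $d$. In each cell choose one member as $(\Lambda^\circ,\Gamma^\circ)$, and put $\psi_j=\min_{I_j}\phi^\circ$. Since $\phi^\circ$ is 1-Lipschitz and $\Lambda^\circ\ge\Lambda_0$, we have $|\psi-\phi^\circ|\le\eta$ and $A_\psi\le A_\phi$.

Second, use the partition (A.3) with $D=d^\delta$.

Third, work within one cell of the first partition. By the singular value decomposition, there are linear maps $x\mapsto\xi(x)$ and $y\mapsto\zeta(y)$ into $\ell^2$, with $|\xi(x)|\le\|x\|_\beta/M$ and $|\zeta(y)|\le\|y\|_\alpha/L$, such that
$$
Q_\psi(x,y)=LM\sum_i\sigma_i\xi_i\zeta_i=LM\big(|\xi^+|_\sigma^2-|\xi^-|_\sigma^2\big),\qquad\xi^\pm=\tfrac12(\xi\pm\zeta). \tag{A.5}
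$$
For every admissible pair, both $\xi^\pm$ lie in the unit ball. Partition according to $\xi^+$, using Lemma 7 with $R=(1-2\delta)\log d$.

Call the resulting rule $\mathcal Z^+$. Define $\mathcal Z^-$ in the same way from $\xi^-$. For large $d$, each has at most $d/2$ cohorts.

In a cohort of $\mathcal Z^+$, the quantity $\frac12\mathbb E_\nu|\xi^+-\xi^{+\prime}|^2_\sigma$ is a variance. It is therefore at most the squared radius of the covering ball. By (A.2), (A.3) and (A.5),
$$
\operatorname{Bias}(\mathcal Z^+)\le D_d:=\Big[(1-2\delta)^{-s}K+C\eta\delta^{-s}+o(1)\Big](\log d)^{-s},
$$
uniformly over $\mathcal P$. Likewise, $\operatorname{Bias}(\mathcal Z^-)\ge-D_d$.

If neither rule has absolute bias at most $D_d$, then $\operatorname{Bias}(\mathcal Z^+)<0<\operatorname{Bias}(\mathcal Z^-)$. In that case, assign each individual at random to one of the two rules, using disjoint labels. The bias is linear in the assignment probability, so some probability makes it zero. In all cases $\mathcal B_d\le D_d$. Let $d\to\infty$, then $J\to\infty$, then $\delta\to0$. ∎

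*Proof of Theorem 1(b): lower bound.* Fix $\delta\in(0,1/2)$ and a large $J$. Put $\psi_j=\min_{I_j}\phi$ if $I_j\subset[0,1-\delta]$, and $\psi_j=0$ otherwise. Let
$$
N=\lceil2\log d/s\rceil,\qquad\mathcal I=\{i:\delta N<i\le N\}.
$$
The nonzero values of $\psi$ lie in $[\phi_{1-\delta},1]$. By (A.4), the frequencies $\omega_i$ with $i\in\mathcal I$ are therefore of order $N$. For large $N$, the ratio of any two is bounded by a constant $C_\delta$ that does not depend on $J$.

*The population.* For $\xi\in\mathbb R^{\mathcal I}$ define
$$
X_\xi=\sum_{i\in\mathcal I}\xi_i\omega_i^{-1-\beta}e_i,\qquad Y_\xi=\sum_{i\in\mathcal I}\xi_i\omega_i^{-\alpha}e_i .
$$
On each $I_j$, require that $X_\xi,\dots,X_\xi^{(\beta)}$ and $Y_\xi,\dots,Y_\xi^{(\alpha-1)}$ vanish at the left endpoint. By periodicity they then vanish at the right endpoint. These are $Js$ linear conditions, so they hold on a subspace $V$ of dimension $N'=|\mathcal I|-Js$.

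For $\xi$ in the unit ball of $V$, we have $X_\xi\in H^{\beta+1}$, $Y_\xi\in H^\alpha$ and
$$\|X_\xi^{(\beta+1)}\|=\|Y_\xi^{(\alpha)}\|=|\xi|\le1.$$
All lower derivatives have $L^2$ norm $O(1/N)$. Since $\alpha,\beta\ge1$, the Cauchy–Schwarz inequality bounds $|X_\xi^{(1)}|$ and $|Y_\xi|$ uniformly by some $\epsilon_N=O(N^{-1/2})$.

Let $U=\xi$ be uniform on the unit ball of $V$, and set
$$
\gamma_U=(1-\delta)M\big(\epsilon_N+X_\xi^{(1)}\big),\qquad y_U=(1-\delta)L\big(\epsilon_N+Y_\xi\big).
$$
For large $d$, this population satisfies (2.1). Its cumulative hazards converge uniformly to $\Lambda_0$ and $0$.

*The bias of a cohort.* By orthonormality,
$$
Q_\psi(\gamma-\gamma',y-y')=(1-\delta)^2LM\,|\xi-\xi'|_\kappa^2 .
$$
Because the frequencies are comparable, $\|\Gamma-\Gamma'\|\,\|y-y'\|$ is at most $C_\delta$ times this quantity, after enlarging $C_\delta$. The differences vanish where $\psi=0$, and $|\psi-\phi|\le1/J$ elsewhere. We may therefore apply (A.2) with $\eta=1/J$. For every cohort it gives
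$$
\Delta(\nu)\ge(1-C_\delta/J)(1-\delta)^2LM\ \mathbb E_\nu|\xi-\mathbb E_\nu\xi|_\kappa^2 .
$$
Take $J>C_\delta$. Writing $m_z\in V$ for the cohort means, every rule satisfies
$$
\operatorname{Bias}\ge(1-C_\delta/J)(1-\delta)^2LM\ \mathbb E\min_z|\xi-m_z|_\kappa^2. \tag{A.6}
$$

*The volume bound.* Let $\bar\kappa$ be the geometric mean of the eigenvalues of $|\cdot|_\kappa^2$ restricted to $V$. Comparing volumes gives
$$\mathbb P\big(\min_z|\xi-m_z|_\kappa^2\le u\big)\le d\,(u/\bar\kappa)^{N'/2}.$$
At $u=(1-\delta)\bar\kappa d^{-2/N'}$, the right side tends to zero. Hence, uniformly over rules,
$$
\mathbb E\min_z|\xi-m_z|_\kappa^2\ge(1-\delta-o(1))\,\bar\kappa\,d^{-2/N'}. \tag{A.7}
$$
By Cauchy's interlacing theorem, $\bar\kappa$ is at least the geometric mean of the $\kappa_i$ with $N-N'<i\le N$. So (A.4) gives
$$
\bar\kappa\ge(1-o(1))\Big(\frac{A_\psi}N\Big)^s\exp\Big(-\frac s{1-\delta}\int_\delta^1\log x\,dx\Big). \tag{A.8}
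$$
Also $d^{-2/N'}\to e^{-s/(1-\delta)}$. Combining (A.6)–(A.8),
$$
\liminf_{d\to\infty}(\log d)^s\mathcal B_d\ge(1-C_\delta/J)(1-\delta)^3LM\Big(\frac{sA_\psi}2\Big)^s\exp\Big(\frac{s\delta(\log\delta-1)}{1-\delta}\Big).
$$
Letting $J\to\infty$ and then $\delta\to0$ gives $K$. ∎

### A.4 Populations with early and late episodes

Divide a time window into $k$ periods of length $h$, and divide each period into quarters. Fix a smooth nonnegative bump with compact support in $(0,1)$. Put
$$
g=c_0h^{1+\beta},\qquad\ell=c_0h^{1+\alpha},\qquad r=1-e^{-g},\qquad p=1-e^{-\ell}.
$$
The covariate is a word $u\in\{0,1\}^k$.

- If $u_j=1$, the individual is *early* in period $j$. Then $\gamma_u$ has a rescaled bump of integral $g$ in the first quarter, and $y_u$ has one of integral $\ell$ in the second.
- If $u_j=0$, the individual is *late*. The same bumps occupy the third and fourth quarters.

Both functions vanish elsewhere. The derivatives of $y_u$ through order $\alpha$, and those of $\gamma_u$ through order $\beta$, are bounded by $Cc_0$. Thus (2.1) holds for a small $c_0\le1$ that does not depend on $h$ or $k$. At the boundaries of periods, all individuals have the same values of $S$ and of $G$.

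*Proof of the lower bound in Theorem 1(a), and of Theorem 1(c).* Let the bits be independent and fair, and let the window lie in $[0,1/2]$.

For two individuals, $(G-G')(\lambda-\lambda')$ vanishes except in the second quarter of a period in which their bits differ. There it is nonpositive, with integral at most $-cg\ell$. By (A.1), $\rho_t\ge0$ for all $t$. For $t\ge1/2$,
$$\rho_t\ge cg\ell\sum_jf_{zj}(1-f_{zj}),\qquad f_{zj}=\mathbb P(U_j=1\mid z).$$

Write $I$ for mutual information. Independence of the bits and Pinsker's inequality give
$$
\log d\ge I(U;z)\ge\sum_jI(U_j;z)\ge\frac12\sum_j\sum_zq_z(2f_{zj}-1)^2 .
$$
It follows that
$$
\sum_zq_z\sum_jf_{zj}(1-f_{zj})\ge\frac{k-2\log d}4. \tag{A.9}
$$
Whenever $k\ge4\log d$, every rule therefore satisfies
$$
\operatorname{Bias}\ge ckg\ell\ge ckh^{s+1}. \tag{A.10}
$$
Taking $k=\lceil4\log d\rceil$ and $h=1/(2k)$ proves (a).

For (c), place disjoint windows of lengths $1/(4m^2)$, $m\ge1$, in $[0,1/2]$. Give window $m$ exactly $2^m$ periods, with all bits independent. The bumps have disjoint supports and the same derivative bounds as before. Their sums therefore converge in $H^\alpha$ and $H^\beta$ and satisfy (2.1).

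Every window contributes nonnegatively to (A.1). Apply (A.10) to the first window with $2^m\ge4\log d$. It has $k\le8\log d$ and $m\le C\log\log d$, which proves (c). ∎

*Proof of Corollary 2.* Take the population of Theorem 1(c) as the first population. Obtain the second by removing its censoring. The second has zero bias under every rule. For large $n$, the first has bias at least $c(\log n)^{-s}(\log\log n)^{-2(s+1)}$. By Lemma 5, both sampling errors are $O_{\mathbb P}(n^{-\varepsilon/2})$, which is of smaller order. ∎

### A.5 Finite samples and arbitrary weights

Now let $\lambda_0=0$ and take the window to be $[0,1/100]$, so that $k(g+\ell)\le1/50$. Write $\mu_u=\int_0^1S_{u,t}\,dt$.

**Lemma 8.** *Fix covariates $u_1,\dots,u_n$. Suppose that for every ordered pair $i\ne i'$ there are at least $k/8$ periods in which $i$ is late and $i'$ is early. Then, for every probability vector $w$,*
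$$
\mathbb E\int_0^1\hat S^w_t\,dt\ge\sum_iw_i\mu_{u_i}+\frac{kpr}{20}.
$$

*Proof.* The curve $\hat S^w$ is never smaller than the total weight remaining at risk. Indeed, a death multiplies both by the same factor, while a censoring reduces only the latter.

*One period.* Condition on the history at the start of a period. Let $a$ and $b$ be the total weights of the early and late individuals at risk. Let $a_1,a_2$ be the early weight remaining after the first and second quarters. Let $b_1,b_2$ be the late weight remaining after the third and fourth quarters. The product-limit factors telescope within each quarter, so the period multiplies the curve by
$$
F=\frac{a_2+b}{a_1+b}\cdot\frac{a_2+b_2}{a_2+b_1},
$$
where $0/0=1$.

If $b=0$, then $\mathbb EF\ge1-p$. Suppose $b>0$. We have
$$
\mathbb E\frac{a_2+b}{a_1+b}=1-p+p\,\mathbb E\frac b{a_1+b}.
$$
Given the first three quarters, the second factor of $F$ has mean $1-pb_1/(a_2+b_1)$, or mean one if $a_2+b_1=0$. Using the identity $b(a_2+b_1)-(a_2+b)b_1=a_2(b-b_1)$, we obtain
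$$
\mathbb EF=1-p+p\,\mathbb E\left[\frac{b-b_1}{a_1+b}\cdot\frac{a_2}{a_2+b_1}\right], \tag{A.11}
$$
again with $0/0=1$. The last term is nonnegative for every choice of weights.

Suppose first that all $w_i<1$. The quantity $b-b_1$ is the total weight of the late individuals censored in this period. If $i$ is one of them, then $a_2+b_1\le1-w_i$. Each late individual at risk is censored with probability $r$. Independently, each early individual at risk contributes to $a_2$ with probability $e^{-g-\ell}$. Thus, when $a+b>0$,
$$
\mathbb EF\ge1-p+\frac{pr\,e^{-g-\ell}}{a+b}\sum_{\substack{i\text{ late},\ i'\text{ early}\\\text{both at risk}}}\frac{w_iw_{i'}}{1-w_i}. \tag{A.12}
$$

*After the window.* Put $m_j=\mathbb E\hat S^w_{jh}$ and
$$
D_j=\sum_{i\ne i'}\frac{w_iw_{i'}}{1-w_i}\,1\{i\text{ is late and }i'\text{ is early in period }j\}.
$$
Multiply (A.12) by the value of the curve at the start of period $j$, which is at least $a+b$. Two given individuals are both at risk at that time with probability $e^{-2(j-1)(g+\ell)}$. Taking expectations gives
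$$
m_j\ge(1-p)m_{j-1}+pr\,e^{-(2j-1)(g+\ell)}D_j .
$$
Since $\sum_{i\ne i'}w_iw_{i'}/(1-w_i)=1$, the hypothesis gives $\sum_jD_j\ge k/8$. Iterating, and using $e^{-2k(g+\ell)}\ge1/2$, we obtain
$$
m_j\ge(1-p)^j\quad(0\le j\le k),\qquad m_k\ge(1-p)^k+\frac{kpr}{16}. \tag{A.13}
$$

If instead one weight equals one, then $\mathbb EF=1-p+pr$ while that individual is at risk, and $F=1$ afterwards. Hence $m_j\ge(1-p+pr)^j$, and (A.13) holds in this case too.

After the window, $\hat S^w$ is constant and every true curve equals $(1-p)^k$. The expected excess of $\hat S^w$ there is at least $kpr/16$.

*Inside the window.* Let $t$ lie in period $j+1$. Let $p_1$ and $p_0$ be the conditional probabilities of dying between $jh$ and $t$, in the absence of censoring, for early and late individuals. Then $0\le p_0\le p_1\le p$.

Let $F_t$ be the factor accumulated between $jh$ and $t$. For $b>0$, repeat the one-period calculation up to time $t$. Since $(a_2+b)b_1\le b(a_2+b_1)$ and $a_1\le a$, it gives
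$$
\mathbb EF_t\ge1-\mathbb E\frac{p_1a_1+p_0b}{a_1+b}\ge1-p_1+(p_1-p_0)\frac b{a+b}.
$$
For $b=0$ we have $\mathbb EF_t\ge1-p_1$.

Let $W$ be the total original weight of the individuals who are late in this period. Multiplying by $\hat S^w_{jh}\ge a+b$ and taking expectations gives
$$
\mathbb E\hat S^w_t\ge(1-p)^j\big[1-p_1+(p_1-p_0)(1-r)^jW\big].
$$
The true average $\sum_iw_iS_{u_i,t}$ is the same expression without the factor $(1-r)^j$. Hence $\mathbb E\hat S_t^w$ falls short of it by at most $kpr$.

Integrating over time, the expected excess area is at least
$$kpr\left(\frac{99}{100}\cdot\frac1{16}-\frac1{100}\right)\ge\frac{kpr}{20}.\qquad∎$$

*Proof of Theorem 3.* Let $k$ be even. Take the words of length $k/2$ supplied by (F3), and append to each its complement. This gives at least $e^{k/16}$ words of length $k$. Every ordered pair of distinct words has the property required in Lemma 8.

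Since $kpr\ge ck^{-s}$, the interval $[0,1]$ is covered by at most $Ck^s$ intervals of length $kpr/40$. One of them contains $\mu_u$ for at least $e^{k/16}/(Ck^s)$ of the words. Choose an even $k\le C\log n$ for which this number is at least $n^3$. Let $U$ be uniform on these words.

With probability at least $1-1/n$, the $n$ sampled words are distinct, and Lemma 8 applies. Both $\mu$ and $\sum_iw_i\mu_{U_i}$ lie in the chosen interval. The conditional bias is therefore at least
$$\frac{kpr}{20}-\frac{kpr}{40}\ge c(\log n)^{-s}$$
for every $w$. This proves (2.5).

For a static estimator, condition on the covariates and on the list $(\pi_m,w^{(m)})_m$. Conditioning on the list does not change the law of the outcomes given the covariates. So (2.5) applies to each curve, and hence to their convex combination. Jensen's inequality gives the lower bound in (2.6).

For the upper bound, use the rule of Theorem 1(a) with $d=\lceil\sqrt n\rceil$. By Lemma 5, its expected absolute error is at most $C(\log n)^{-s}+Cn^{-1/4}\le C(\log n)^{-s}$. ∎
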